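# Repeated Prescriptions in a Low Compliance Setting: Observed Compliance Breaks the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment is often prescribed many times to the same individual and taken only rarely. We consider $H$ prescriptions, each issued at random with probability $p$, and estimate the mean outcome of another prescription policy to accuracy $\varepsilon$. The dynamics are arbitrary, and so is the confounding between compliance and outcome. We assume only that prescriptions act through intake, that non-compliance is one-sided, and that an individual is ready to comply in at most $\lambda$ rounds on average. If intake is not recorded, the sample size must be exponential in $H$, even for $\lambda=1$. If intake is recorded, a sample size polynomial in $H$ suffices. We also find the exact exponent. With $m=\lambda/(2\varepsilon)$, as $m$ and $H/m$ grow, the minimax sample size for the hardest policy is
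$$(H/m)^{(\rho+o(1))m},\qquad \rho=\max\Big\{\frac{2(1-p)}{p},\ \frac{p}{2-p}\Big\}.$$
The best prescription probability for such an experiment is therefore $3-\sqrt5$.

## 1 Introduction

A decision maker can usually prescribe a treatment but cannot enforce its intake. Rahier et al. (2020) asked how much a record of intake helps in estimating the effect of prescription when compliance is low. They considered one prescription, one stratum and no unobserved confounding of intake. At compliance level $\gamma$, they showed that the variance can be multiplied by a factor of order $\gamma$. They left open what happens under other causal assumptions.

In the applications of Table 1, prescriptions are repeated. An advertiser bids many times for the same user (Bompaire et al., 2021), and a micro-randomized trial sends many prompts to the same patient (Klasnja et al., 2015). The individual prescription effect over $H$ rounds is
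$$IPE(x)=\mathbb E[Y\mid x,\ do(P_1=\dots=P_H=1)]-\mathbb E[Y\mid x,\ do(P_1=\dots=P_H=0)].\tag{1}$$
More generally, one wants to evaluate many prescription policies from a single randomized log.

*Table 1: The variables of one round, and the final outcome.*

| Variable | Mobile health | Online advertising |
|---|---|---|
| Covariates $X_t$ | sensor data | browsing history |
| Prescription $P_t$ | prompt sent | bid placed |
| Opportunity $O_t$ (latent) | patient would respond | bid would win |
| Intake $T_t$ | guided exercise done | ad displayed |
| Outcome $Y$ | recovery | sale |

Importance sampling solves this problem with a sample size exponential in $H$, which is known as the curse of horizon. Low compliance suggests a way out, since few prescriptions matter. However, at a round without prescription, the log does not say whether the individual would have complied. This missing information may be arbitrarily related to the outcome.

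We show that low compliance removes the curse when intake is recorded, and does not remove it otherwise. The contributions are the following.

1. A structural model of repeated non-compliance, with no Markov, mixing or unconfoundedness assumption (Section 3).
2. A compliance-aware pseudo-outcome for any policy, whose variance is polynomial in $H$ (Section 4.1).
3. The minimax sample size, with the exact constant in its exponent (Section 4.2).
4. An exponential lower bound for every estimator that ignores intake (Section 4.3).

## 2 Related work

Three subjects bear on these results: non-compliance, off-policy evaluation, and polynomial methods in estimation.

First, compliance information has mostly been used to reduce variance for a single prescription. Besides Rahier et al. (2020), Coussens and Spiess (2021) weight instrumental variable estimators by predicted compliance. Ghost ads (Johnson et al., 2017) record who would have been exposed in the control group. Our logs do not contain that information.

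Second, off-policy evaluation in general requires exponentially many trajectories. Polynomial guarantees use an observed Markov state (Liu et al., 2018; Kallus and Uehara, 2020), mixing of a hidden state (Hu and Wager, 2023), or coverage conditions on a hidden state (Zhang and Jiang, 2024). Jajoo (2026) shows that coverage conditions can be insufficient when the logging policy has memory. Saito and Joachims (2022) reduce variance by weighting on a mediator, which requires knowing or estimating its law. We make no such requirement, and we know of no earlier polynomial guarantee based on average compliance alone.

Finally, our proofs borrow several ideas. Low-degree weights appear in the network estimator of Cortez-Rodriguez et al. (2023). They would suffice here if every individual had boundedly many opportunities along every trajectory. Theorem 2 shows that no estimator ignoring intake works under a bound on the mean. Designing weights by polynomial approximation, and obtaining lower bounds by duality, follows work on approximate inclusion–exclusion (Linial and Nisan, 1990) and population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The random cutoff in Lemma 3 is in the spirit of Orlitsky et al. (2016). Theorem 2 adapts Bernoulli factory constructions (Nacu and Peres, 2005; Holtz et al., 2011) to sampling without replacement.

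## 3 Framework

### 3.1 Repeated non-compliance setting

**Definition 1.** An individual is described by a latent variable $U$ with an arbitrary law. The prescriptions $P_1,\dots,P_H$ are independent Bernoulli$(p)$ variables, independent of $U$, where $p\in(0,1)$ is known. For arbitrary unknown measurable functions $f_t,o_t,y$,
$$X_t=f_t(U,T_{<t}),\quad O_t=o_t(U,T_{<t})\in\{0,1\},\quad T_t=O_tP_t,\quad Y=y(U,T)\in[0,1].\tag{2}$$
A round with $O_t=1$ is called an *opportunity*.

This model keeps three assumptions of Rahier et al. (2020): randomized prescription, action through intake only, and one-sided non-compliance. It drops their fourth assumption, valid covariate adjustment.

A *policy* $e$ prescribes $e_t(X_{\le t},T_{<t})\in\{0,1\}$ at round $t$. Randomized policies are covered by adding a random seed to $X_1$. Let $Y^e$ and $K^e$ be the outcome and the number of opportunities when $e_t$ replaces $P_t$ in (2). Both are functions of $U$. The value of $e$ is $V(e)=\mathbb EY^e$. We write $\mathbf 1$ and $\mathbf 0$ for the policies that always and never prescribe.

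Low compliance means that
$$\mathbb EK^e\le\lambda,\tag{3}$$
so that the average compliance under $e$ is at most $\gamma=\lambda/H$.

**Definition 2.** Let $n_{\rm obs}(e)$ be the smallest $n$ for which some estimator, given $n$ independent copies of $(X,P,T,Y)$, is within $\varepsilon$ of $V(e)$ with probability at least $2/3$ in every model satisfying (3). Define $n_{\rm hid}(e)$ in the same way for copies of $(X,P,Y)$.

**Notations.** Put
$$q=1-p,\qquad \kappa=\frac qp,\qquad \nu=\frac p{2-p},\qquad \rho=\max(2\kappa,\nu).$$
Set $\rho_{\mathbf 1}=2\kappa$, $\rho_{\mathbf 0}=\nu$, and $\rho_e=\rho$ for every other policy. We fix a slack parameter $\eta\in(0,1]$. Positive constants $c,C$ depend only on $p$ and $\eta$, and may change from line to line. The forward difference is $\Delta Q(s)=Q(s+1)-Q(s)$.

### 3.2 Estimating functions of unobserved opportunities

Let $Z_t=1-P_t/p$. For a set of rounds $I$ and a polynomial $Q$, define the statistic
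$$\widehat Q(I)=\sum_{S\subseteq I}\Delta^{|S|}Q(0)\prod_{t\in S}Z_t.$$
It depends only on the size of $I$ and the number of prescriptions in $I$.

**Lemma 1.** *Given $U$, a possible intake sequence with $N$ intakes and $K$ opportunities has probability $p^Nq^{K-N}$. Let $I\subseteq\{t:T_t=0\}$ be determined by $(X,T)$, and let $s$ be the number of opportunities in $I$. Then*
$$\mathbb E[\widehat Q(I)\mid U,T]=Q(s),\qquad \mathbb E[\widehat Q(I)^2\mid U,T]=\sum_j\kappa^j\binom{|I|-s}{j}\big(\Delta^jQ(s)\big)^2.$$
*Such statistics on disjoint sets are conditionally independent.*

The proofs of all numbered results are in the appendix. Lemma 1 says that a polynomial of degree $d$ in the unobserved count $s$ has an unbiased estimate whose variance grows at most like $H^d$.

## 4 Proposed Approach

### 4.1 Definition and basic properties

Fix a policy $e$ and evaluate $e_t$ along the logged history. Put
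$$N=\sum_tT_t,\qquad I=\{t:e_t=1,\ T_t=0\},\qquad J=\{t:e_t=0\}.$$
Suppose that no intake occurs in $J$. Let $s$ and $r$ be the numbers of opportunities in $I$ and in $J$. The individual followed the trajectory of $e$ exactly when $s=0$. The ideal importance weight is therefore $p^{-N}\mathbb 1\{s=0\}\,q^{-r}$.

We replace its two unobserved factors by polynomials. Let $L\ge1$ be an integer truncation level.

**Lemma 2.** *For $0\le N\le L$, there is a polynomial $F_N$ of degree at most $2\kappa N+\eta L+C$ such that $F_N(0)=1$ and*
$$\sum_{s\ge1}\binom{N+s}{s}q^s|F_N(s)|\le Ce^{-cL}.$$

**Lemma 3.** *For $0\le l\le L$, there are a polynomial $G_l$ of degree at most $\nu l+2\eta L+C$ and a function $g_l:\mathbb N\to[0,1]$, equal to $1$ on $\{0,\dots,l\}$, such that*
$$\sup_{r\in\mathbb N}|q^rG_l(r)-g_l(r)|\le Ce^{-cL}.$$

Both polynomials are constructed in the proofs, and neither depends on the unknown model. Call a trajectory *admissible* if $N\le L$ and no intake occurs in $J$. The compliance-aware pseudo-outcome is
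$$\widehat Y^e=\tfrac12+W\big(Y-\tfrac12\big),\qquad W=\mathbb 1\{\text{admissible}\}\;p^{-N}\,\widehat F_N(I)\,\widehat G_{L-N}(J).\tag{4}$$

**Proposition 1.** *There is a positive integer $d\le(\rho_e+3\eta)L+C$ such that, in every model (2),*
$$\big|\mathbb E[\widehat Y^e\mid U]-Y^e\big|\le\tfrac12\mathbb 1\{K^e>L\}+Ce^{-cL},\qquad \mathbb E[W^2\mid U]\le C^L\sum_{j\le d}\binom Hj.$$

These bounds hold for each individual, and so they hold conditionally on baseline covariates. In particular, $\widehat Y^{\mathbf 1}-\widehat Y^{\mathbf 0}$ can be passed to any regression method to estimate (1). Its conditional bias is at most $\mathbb E[K^{\mathbf 1}+K^{\mathbf 0}\mid X_1=x]/(2L)+Ce^{-cL}$.

### 4.2 Sample complexity

The main result is that the sample mean of (4) breaks the curse of horizon, and that no estimator has a better exponent.

**Theorem 1.** *Let $\lambda\ge1$, $0<\varepsilon\le1/4$ and $m=\lambda/(2\varepsilon)$.*

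*(a) There is a constant $C_p$, depending only on $p$, such that for every horizon and every policy,*
$$n_{\rm obs}(e)\le(2+H/m)^{C_pm}.$$

*(b) Fix $p$, and let $m\to\infty$ and $H/m\to\infty$. Then*
$$\frac{\log n_{\rm obs}(\mathbf 1)}{m\log(H/m)}\to\frac{2(1-p)}p,\qquad \frac{\log n_{\rm obs}(\mathbf 0)}{m\log(H/m)}\to\frac p{2-p},\qquad \sup_e\frac{\log n_{\rm obs}(e)}{m\log(H/m)}\to\rho.$$

Thus no adaptive policy is harder, at this scale, than the harder of the two constant policies. The constant $\rho$ equals $2$ for balanced randomization. It is smallest at $p=3-\sqrt5\approx0.76$, where it equals $(\sqrt5-1)/2\approx0.62$.

**Remark 1.** Taking medians over independent subsamples evaluates $M$ policies satisfying (3) simultaneously, at the cost of a factor $O(\log 2M)$. If all $2^H$ fixed schedules satisfy (3), one log of polynomial size identifies a schedule within $2\varepsilon$ of the best.

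**Remark 2.** Suppose that opportunities were recorded, as with ghost ads. The ideal weight, truncated at $2m$ opportunities, then has bias at most $\varepsilon/2$ and second moment at most $\min(p,q)^{-2m}$. So $e^{O(m)}$ individuals would suffice. The factor $\log(H/m)$ in Theorem 1 is the price of recording intake alone.

### 4.3 Comparison with estimators that ignore compliance

Let ${\rm kl}(a\|b)$ be the relative entropy between Bernoulli$(a)$ and Bernoulli$(b)$.

**Theorem 2.** *There is an absolute constant $A\ge1$ such that, if $\lambda\ge1$, $\varepsilon\le q/(2A)$ and $H\ge\lambda/\varepsilon$, then*
$$n_{\rm hid}(\mathbf 1)\ge\tfrac13\exp\big(H\,{\rm kl}(A\varepsilon/\lambda\,\|\,q)\big).$$

As $\varepsilon/\lambda\to0$, this bound becomes $\frac13p^{-(1-o(1))H}$. Ordinary importance sampling needs $O(p^{-H}/\varepsilon^2)$ individuals. In this limit, low compliance does not improve the exponential rate unless intake is recorded.

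The reason is that a few individuals with many opportunities can cancel the visible effect of everyone else. A record of intake exposes them, because an individual with many opportunities is exponentially unlikely to have few intakes.

**Remark 3.** The lower bounds in both theorems use opportunities that do not depend on past intake. They also remain valid when intake is unconfounded given an unrestricted baseline covariate, as in Rahier et al. (2020). See Appendix A.8.

## 5 Conclusion and Future Work

With repeated prescriptions and low average compliance, recording intake changes the dependence of the sample size on the horizon from exponential to polynomial. This holds under arbitrary confounding, and the exponent is determined to leading order.

The results are theoretical. The factor $C^L$ in Proposition 1 has not been optimized, and Theorem 1 shows that high accuracy remains expensive in the worst case. Three questions remain: (i) two-sided non-compliance, where intake no longer identifies an opportunity, (ii) the best exponent for adaptive logging designs, and (iii) a data-driven choice of $L$.

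## A Proofs

### A.1 Lemma 1

**Proof.** Fix $U$ and a possible intake sequence $\tau$. By (2), $T=\tau$ holds exactly when $P_t=\tau_t$ at each round with $o_t(U,\tau_{<t})=1$. This gives the stated probability. It also shows that, given $(U,T)$, the prescriptions at the other rounds are still independent Bernoulli$(p)$ variables. At those rounds $Z_t$ has mean $0$ and variance $\kappa$.

At an opportunity in $I$ we have $P_t=0$, so $Z_t=1$. Let $I'$ consist of the other rounds of $I$. Newton's formula $\Delta^jQ(s)=\sum_i\binom si\Delta^{i+j}Q(0)$ gives
$$\widehat Q(I)=\sum_{S\subseteq I'}\Delta^{|S|}Q(s)\prod_{t\in S}Z_t.$$
These products are conditionally orthogonal, with second moments $\kappa^{|S|}$. The remaining claims follow. ∎

### A.2 Two tools

**Growth of polynomials.** Suppose $\deg Q\le d$ and $|Q|\le\Lambda$ on $\{0,\dots,d\}$. Then $|\Delta^iQ(0)|\le2^d\Lambda$ for all $i$. For $1<\beta\le2$ and $x\in\mathbb N$, we have $\sum_{i\le d}\binom xi\le(\beta-1)^{-d}\beta^x$. Fix such a $\beta$ with $q\beta^3<1$. Newton's formula gives
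$$|\Delta^jQ(x)|\le\Lambda C^d\beta^x\qquad(j,x\in\mathbb N).\tag{5}$$

**Meixner polynomials.** For an integer $M\ge1$, put
$$\omega(x)=\binom{M+x-1}{x}q^x,\qquad\mu(x)=p^M\omega(x).$$
Then $\mu$ is a probability distribution on $\mathbb N$, and $\mu([0,k])=\mathbb P({\rm Bin}(M+k,p)\ge M)$. Hoeffding's inequality bounds $\mu((k,\infty))$ when $k\ge\kappa M$, and $\mu([0,k])$ when $k\le\kappa M$, by
$$\exp\big(-2p^2(k-\kappa M)^2/(M+k)\big).\tag{6}$$

Let $\alpha(u)=(1-u)/(1-qu)$. The classical Meixner polynomials $\varphi_j$ are defined by
$$\alpha(u)^x(1-qu)^{-M}=\sum_j\omega(j)\varphi_j(x)u^j.$$
They satisfy $\deg\varphi_j=j$ and $\varphi_j(0)=1$. For $z=\pm1$ and small $u,v$, summing the negative binomial series gives
$$\sum_{j,k}\omega(j)\omega(k)u^jv^k\sum_x\mu(x)z^x\varphi_j(x)\varphi_k(x)=\Phi_z(u,v)^{-M},\tag{7}$$
where
$$\Phi_z(u,v)=p^{-1}(1-qu)(1-qv)\big(1-zq\,\alpha(u)\alpha(v)\big).$$
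Since $\Phi_1(u,v)=1-quv$, the polynomials $\sqrt{\omega(j)}\,\varphi_j$ are orthonormal in $L^2(\mu)$.

### A.3 Lemma 2

**Proof.** Take $M=2N+3$ and $k=\lceil\kappa M+\eta L\rceil$. Define
$$Q=\frac{\sum_{j\le k}\mu(j)\varphi_j}{\mu([0,k])},\qquad F_N(s)=Q(2s).$$
Then $Q(0)=1$, and orthogonality gives $\sum_{x\ge0}\omega(x)Q(x)^2=1/\mu([0,k])$. Removing the term $x=0$ and using (6),
$$\sum_{x\ge1}\omega(x)Q(x)^2=\frac{\mu((k,\infty))}{\mu([0,k])}\le Ce^{-cL}.$$
Vandermonde's identity gives $\binom{N+s}s^2\le\binom{2N+2s}{2s}$. Therefore
$$\sum_{s\ge1}\frac{\binom{N+s}s^2q^{2s}}{\omega(2s)}\le\sum_{s\ge1}\frac{(2N+1)(2N+2)}{(2N+2s+1)(2N+2s+2)}\le N+1.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### A.4 Lemma 3

We use the Blaschke factor $b(z)=(z-q)/(1-qz)$. Write $b(e^{it})=e^{i\theta(t)}$ with $\theta(0)=0$. The function $\theta$ is odd and smooth, and
$$\theta'(t)=\frac{1-q^2}{|1-qe^{it}|^2},\qquad\theta'(0)=1/\nu.$$

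**Proof.** Put $k=\lceil\eta L\rceil$, $d=\lceil\nu(l+2k)\rceil$ and $g_l(r)=\mathbb P(l+{\rm Bin}(2k,\frac12)\ge r)$. The generating function of $g_l$ is the polynomial
$$\Gamma(z)=\frac{1-z\zeta(z)}{1-z},\qquad\zeta(z)=z^l\Big(\frac{1+z}2\Big)^{2k}.$$
Let $(q^rG_l(r))_r$ be the orthogonal projection of $g_l$, in $\ell^2(\mathbb N)$, on the sequences $(q^rG(r))_r$ with $\deg G<d$.

The orthogonal complement of these sequences corresponds to the generating functions that vanish to order $d$ at $q$. It has the orthonormal basis $(z^jb^d)_{j\ge0}$. The projection error is thus the $\ell^2$ norm of the numbers
$$\frac1{2\pi i}\oint_{|z|=1}\Gamma(z)\,b(z)^{-d}z^{-j-1}\,dz,\qquad j\ge0.\tag{8}$$

Move the contour to $|z|=e^\delta$, with $\delta>0$ small. The term $1/(1-z)$ of $\Gamma$ contributes zero, since its integrand is analytic for $|z|>1$ and is $O(|z|^{-2})$ at infinity. For $z=e^{\delta+it}$, uniformly in $t$,
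$$|\zeta(z)|=e^{\delta(l+k)}\Big(\frac{\cosh\delta+\cos t}2\Big)^k,\qquad0\le\log|b(z)|=\delta\theta'(t)+O(\delta^2).$$
Choose $t_0\in(0,\pi)$ such that $\nu\theta'(t)\ge1-\eta/8$ for $|t|\le t_0$.

- For $|t|\le t_0$, we have $d\theta'(t)\ge l+3k/2$. Hence $\log|\zeta b^{-d}|\le-\delta k/2+CL\delta^2$.
- For $t_0\le|t|\le\pi$, we have $\log|\zeta b^{-d}|\le\delta(l+k)+k\log\frac{\cosh\delta+\cos t_0}2$.

For a sufficiently small $\delta=\delta(p,\eta)$, both bounds are at most $-cL$. The numbers (8) are then at most $Ce^{-cL-\delta j}$ in modulus. This bounds the error in $\ell^2$, and hence uniformly in $r$. ∎

### A.5 Proposition 1

**Proof.** Fix $U$. On an admissible trajectory, every opportunity in $J$ is declined. Such a trajectory is therefore determined by the ordered list of its $N$ intakes and $s$ misses at the other opportunities. So at most $\binom{N+s}s$ admissible trajectories have a given pair $(N,s)$, over all values of $r$ together. Each has probability $p^Nq^{s+r}$.

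**Bias.** By Lemma 1, an admissible trajectory contributes
$$q^sF_N(s)\cdot q^rG_{L-N}(r)\cdot\big(Y-\tfrac12\big)$$
to $\mathbb E[\widehat Y^e-\frac12\mid U]$. By Lemmas 2 and 3, the trajectories with $s\ge1$ contribute at most $C(L+1)e^{-cL}$ in total.

An admissible trajectory with $s=0$ satisfies $T_t=O_te_t$ for all $t$, so it is the trajectory of $e$. Up to an error $Ce^{-cL}$, its contribution is $g_{L-N}(r)(Y^e-\frac12)$. If $K^e=N+r\le L$, this trajectory is admissible and $g_{L-N}(r)=1$. Otherwise the multiplier of $Y^e-\frac12$ lies in $[0,1]$, being zero if the trajectory is not admissible. This proves the first bound.

**Second moment.** Lemmas 2 and 3 give $|F_N(s)|\le Cq^{-s}$ and $|G_l(r)|\le Cq^{-r}$, and both degrees are $O(L)$. By (5),
$$|\Delta^jF_N(s)|\le C^L\beta^s,\qquad|\Delta^jG_l(r)|\le C^L\beta^r.$$
The degrees of $F_N$ and $G_{L-N}$ sum to at most $(\rho+3\eta)L+C$. For $e=\mathbf 1$ the set $J$ is empty, so only the degree of $F_N$ counts. For $e=\mathbf 0$ the set $I$ is empty, so only the degree of $G_L$ counts. This gives the stated $d$.

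Lemma 1, Vandermonde's identity and $(q\beta^2)^r\le1$ now yield
$$\mathbb E[W^2\mid U]\le C^L\sum_{j\le d}\binom Hj\ \sum_{N\le L}p^{-N}\sum_{s\ge0}\binom{N+s}s(q\beta^2)^s.$$
The innermost sum equals $(1-q\beta^2)^{-N-1}$, which proves the second bound. ∎

### A.6 Theorem 1

The proof has five steps:

1. Upper bounds
2. A pair of nearly indistinguishable models
3. A sequence for the policy $\mathbf 1$
4. A sequence for the policy $\mathbf 0$
5. Wrap up

#### 1. Upper bounds

By Proposition 1 and Markov's inequality, the sample mean of $\widehat Y^e$ has bias at most $\varepsilon m/L+Ce^{-cL}$. Since $\sum_{j\le d}\binom Hj\le\binom{H+d}d$, its variance is at most $C^L(1+H/d)^d/n$. This expression increases with $d$, so we may take $d=(\rho_e+3\eta)L+C$. Also, $\varepsilon\ge1/(2m)$ because $\lambda\ge1$.

For (a), take $\eta=1$ and $L=\lceil C_0m\rceil$, with $C_0=C_0(p)$ large enough that the bias is at most $3\varepsilon/4$. Chebyshev's inequality gives the claim.

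For (b), take $L=\lceil(1+\eta)m\rceil$. For large $m$, the bias is at most $(1-\eta/4)\varepsilon$. Chebyshev's inequality then gives, uniformly in $e$,
$$\log n_{\rm obs}(e)\le(\rho_e+3\eta+o(1))(1+\eta)\,m\log(H/m).$$
Since $\eta$ is arbitrary, the three upper limits follow.

#### 2. A pair of nearly indistinguishable models

Take integers $N\ge0$ and $1\le d\le S$ with $N+2S\le H$. Let $a_0,\dots,a_S$ be real numbers with $\sum|a_s|\le1$, such that
$$\psi_j:=\sum_{s=0}^Sa_s\binom{N+s}sq^s\binom sj=0\qquad\text{for all }j<d.\tag{9}$$

Define two models, indexed by $\pm$, with constant covariates. With probability $|a_s|$, an individual has a uniformly random set of $N+s$ opportunities, and a Bernoulli outcome with mean
$$\tfrac12\pm\tfrac12\,{\rm sign}(a_s)\,\mathbb 1\Big\{\sum_tT_t=N\Big\}.$$
All other individuals have no opportunity and a fair coin as outcome. Let $w>0$ be the probability of having exactly $N$ opportunities.

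The law of $(P,T)$ is the same in both models. Consider a value of $(P,T)$ with $N$ intakes. Put $H'=H-N$. Let $B$ be the Bernoulli$(p)$ probability of the prescriptions in the $H'$ other rounds, and let $z$ be the number of zeros among them. The probability of this value jointly with type $s$ is
$$|a_s|\,p^NB\,\frac{\binom zs}{\binom H{N+s}}=\frac{p^NB}{\binom HN}\,|a_s|\binom{N+s}s\frac{\binom zs}{\binom{H'}s}.$$
The total probability of this value is at least $wp^NB/\binom HN$. The sum over types, weighted by ${\rm sign}(a_s)$, is $h\,p^NB/\binom HN$, where
$$h=\sum_sa_s\binom{N+s}s\frac{\binom zs}{\binom{H'}s}=\sum_j\frac{\psi_j\,\kappa^{-j}}{\binom{H'}j}\sum_{|D|=j}\ \prod_{t\in D}Z_t.$$
Here $D$ ranges over subsets of the $H'$ rounds. The second equality follows by writing $\mathbb 1\{P_t=0\}=q(1+Z_t/\kappa)$ and averaging the product over sets of size $s$.

We have $|\psi_j|\le2^{N+2S}$, and $\psi_j=0$ unless $d\le j\le S\le H'/2$. Under independent Bernoulli$(p)$ prescriptions, orthogonality gives
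$$\mathbb Eh^2=\sum_j\frac{\psi_j^2\kappa^{-j}}{\binom{H'}j}\le\frac{C^{N+S}}{\binom{H'}d}.$$

The $\chi^2$ divergence of either one-observation law from their midpoint is the sum, over values of $(P,T)$, of the squared signed sum divided by the total probability. It is therefore at most $\mathbb Eh^2/w$. By Pinsker's inequality, the two $n$-sample laws are within total variation $\sqrt{2n\,\mathbb Eh^2/w}$.

If the two values $V(e)$ differ by more than $2\varepsilon$, a successful estimator requires total variation at least $1/3$. Provided that (3) holds, we obtain
$$n_{\rm obs}(e)\ge\frac w{18}\,C^{-(N+S)}\binom{H-N}d.\tag{10}$$

#### 3. A sequence for the policy $\mathbf 1$

From now on, $\eta<1/4$.

*Claim. Let $N$ be large and $d=\lfloor2(1-\eta)\kappa N\rfloor$. There is a sequence satisfying (9) with $S=O(N)$, $a_0=1$ and $\sum_{s\ge1}|a_s|\le e^{-cN}$.*

It suffices to show that every real polynomial $F$ of degree less than $d$ satisfies
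$$|F(0)|\le e^{-cN}\max_{1\le s\le S}\binom{N+s}sq^s|F(s)|.\tag{11}$$
Indeed, (11) says that the map $\big(\binom{N+s}sq^sF(s)\big)_{1\le s\le S}\mapsto-F(0)$ is a well-defined linear form of norm at most $e^{-cN}$ on a subspace of $\ell^\infty$. A Hahn–Banach extension supplies $(a_s)_{s\ge1}$.

Take $M=2N+1$ and $Q(x)=F(x/2)$, normalized so that $\sum_x\mu(x)Q(x)^2=1$. We locate the mass of $\mu Q^2$ with three estimates.

**Mass at zero.** Expand $Q$ in the orthonormal basis. Cauchy–Schwarz and (6) give
$$\mu(0)Q(0)^2\le p^M\sum_{j<d}\omega(j)\le\mu([0,d])\le e^{-cN}.$$

**Mass in the tail.** For $x\le d$, we have $|Q(x)|\le\mu(x)^{-1/2}\le C^N$. By (5),
$$\sum_{x>2S}\mu(x)Q(x)^2\le C^N\beta^{-2S}(1-q\beta^3)^{-M}.$$
This is $o(1)$ when $S$ is a sufficiently large multiple of $N$.

**Mass on even integers.** We show that $\sum_x(-1)^x\mu(x)Q(x)^2=o(1)$, uniformly in $Q$. Since $\Phi_1(u,\bar u)=1-q|u|^2$, expanding the definition of $\Phi_{\pm1}$ gives, for $|u|,|v|<1$,
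$$|\Phi_{-1}(u,v)|^2-(1-q|u|^2)(1-q|v|^2)=\frac q{p^2}\,|1-qu|^2|1-qv|^2\,\big|\alpha(u)+\overline{\alpha(v)}\big|^2.$$
The right side is positive. Indeed ${\rm Re}\,\alpha>0$ on the open unit disc, because
$${\rm Re}\,[(1-u)(1-q\bar u)]\ge(1-|u|)(1-q|u|).$$

For $j<d$, define a radius $u_j\ge0$ by $qu_j^2=j/(M+j)$. Since $j\le(1-\eta)\kappa M$, these radii are at most some $u_*=u_*(p,\eta)<1$. By compactness,
$$|\Phi_{-1}(u,v)|\ge e^c\sqrt{(1-q|u|^2)(1-q|v|^2)}\qquad(|u|,|v|\le u_*).\tag{12}$$
Moreover, since $j$ is the mode of the binomial law below,
$$\omega(j)\,u_j^{2j}(1-qu_j^2)^M=\frac M{M+j}\,\mathbb P\Big({\rm Bin}\big(M+j,\tfrac j{M+j}\big)=j\Big)\ge\frac cM.\tag{13}$$

Apply Cauchy's coefficient estimate to (7) with $z=-1$ and radii $u_j,u_k$. A zero radius means evaluation at zero. By (12) and (13),
$$\Big|\sum_x(-1)^x\mu(x)\sqrt{\omega(j)\omega(k)}\,\varphi_j(x)\varphi_k(x)\Big|\le CMe^{-cM}\qquad(j,k<d).$$
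This matrix has dimension $O(M)$, so its operator norm is $o(1)$. The even integers therefore carry mass $\frac12+o(1)$.

**Proof of (11).** The three estimates give $\sum_{s=1}^S\mu(2s)F(s)^2\ge1/4$ for large $N$. Hence
$$F(0)^2\le4e^{-cN}\sum_{s=1}^S\binom{2N+2s}{2s}q^{2s}F(s)^2.$$
The Vandermonde sum $\binom{2N+2s}{2N}=\sum_{i=0}^{2N}\binom{N+s}i\binom{N+s}{2N-i}$ has its largest term at $i=N$. Thus $\binom{2N+2s}{2s}\le M\binom{N+s}s^2$. This proves (11), with a smaller $c$.

#### 4. A sequence for the policy $\mathbf 0$

*Claim. For $N=0$ and $d\to\infty$, there is a sequence satisfying (9) with $S=O(d)$ and*
$$\sum_sa_s=1+o(1),\qquad\sum_s|a_s|=1+o(1),\qquad\sum_ss|a_s|=(1+o(1))\,d/\nu.$$

For $N=0$, condition (9) says that $(z-q)^d$ divides $\sum_sa_sz^s$. Put $k=\lceil d^{3/4}\rceil$ and $l=\lfloor d/\nu\rfloor$. We compare the coefficients of
$$b(z)^d\Big(\frac{1+z}2\Big)^{2k}\qquad\text{and}\qquad z^l\Big(\frac{1+z}2\Big)^{2k}.$$
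The second function generates a probability distribution with mean $l+k=(1+o(1))d/\nu$.

Up to a shift of indices, the differences between the coefficients are the Fourier coefficients of the smooth periodic function
$$f(t)=\big(e^{i(d\theta(t)-lt)}-1\big)\cos^{2k}(t/2).$$
On $[-\pi,\pi]$ we have
$$|d\theta(t)-lt|\le|t|+Cd|t|^3,\qquad|d\theta'(t)-l|\le1+Cdt^2,\qquad\cos(t/2)\le e^{-t^2/8}.$$
With $\sigma=k^{-1/2}+dk^{-3/2}$, these bounds give $\|f\|_2\le Ck^{-1/4}\sigma$ and $\|f'\|_2\le Ck^{1/4}\sigma$. By Cauchy–Schwarz with weights $1+j^2/k$, and Parseval's identity,
$$\sum_j|\hat f(j)|\le Ck^{1/4}\big(\|f\|_2+k^{-1/2}\|f'\|_2\big)\le C\sigma=o(1).$$

Finally, replace the factor $(1-qz)^{-d}$ of $b^d$ by its Taylor polynomial of degree $C_1d$. The coefficients change in $\ell^1$ by at most $2^d\sum_{i>C_1d}\binom{d+i-1}iq^i$. By (6), this is $o(1)$ for a large integer $C_1=C_1(p)$.

The resulting polynomial has degree $O(d)$ and is divisible by $(z-q)^d$. Its coefficients are within $o(1)$ in $\ell^1$ of the probability distribution above. This proves the claim.

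#### 5. Wrap up

For the policy $\mathbf 1$, use Step 3 with $N=\lfloor(1-\eta)m\rfloor$. For the policy $\mathbf 0$, use Step 4 with $d=\lfloor(1-\eta)\nu m\rfloor$. In each case, multiply the sequence by $2\varepsilon(1+\eta)$.

For large $m$ and $H/m$, we have $\sum|a_s|\le3/4$, $w\ge\varepsilon$ and $N+2S\le H$. The mean number of opportunities is at most
$$2\varepsilon(1+\eta)(1-\eta+o(1))\,m<\lambda.$$
The values are $V(\mathbf 1)=\frac12\pm\frac12a_0$ in the first case, and $V(\mathbf 0)=\frac12\pm\frac12\sum_sa_s$ in the second. Each pair equals $\frac12\pm\varepsilon(1+\eta+o(1))$.

Thus (10) applies. Since $N+S=O(m)$ and $\varepsilon\ge1/(2m)$, it gives
$$\log n_{\rm obs}(e)\ge d\log(H/m)-Cm.$$
The ratio $d/m$ tends to $2\kappa(1-\eta)^2$ for $e=\mathbf 1$, and to $\nu(1-\eta)$ for $e=\mathbf 0$. Letting $\eta\to0$ proves (b). ∎

### A.7 Theorem 2

**Proof.** All constants in this proof are absolute. Put $\xi=A\varepsilon/\lambda\le q/2$, where $A$ is chosen below. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. On $[0,1]$, define
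$$\chi_\xi(x)=\chi(x/\xi),\qquad v(x)=\tfrac12x(1-x)\chi_\xi''(x),\qquad R_K=\chi_\xi-v/K.$$
Then $R_K(0)=1$, and $R_K=0$ on $[\xi,1]$. Also $|\chi_\xi'''|\le C\xi^{-3}$, $|v|\le C\xi^{-1}$ and $|v'|\le C\xi^{-2}$. In particular, $|R_K|\le C$ for $K\ge1/\xi$.

**1. Subsampling.** Let $1/\xi\le K<K'\le2K$. Consider $K'$ bits, of which a fraction $x$ are zero. Let $\hat x$ be the fraction of zeros in a uniformly random subset of size $K$. We claim that
$$|\mathbb ER_K(\hat x)-R_{K'}(x)|\le C(\xi K)^{-3/2}.\tag{14}$$
We have $\mathbb E\hat x=x$ and
$${\rm Var}\,\hat x=x(1-x)\Big(\frac1K-\frac1{K'}\Big)\frac{K'}{K'-1},\qquad\mathbb E(\hat x-x)^4\le\frac{3x^2}{K^2}+\frac x{K^3}.$$
The last bound holds for sampling with replacement. It transfers because a convex function of the sample sum has no larger expectation without replacement (Hoeffding, 1963, Theorem 4).

If $x\le2\xi$, the fourth moment is at most $C(\xi/K)^2$. Expand $\chi_\xi$ to second order around $x$, and use the bound on $v'$. The terms of order $1/K$ cancel, so the left side of (14) is at most
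$$\frac{|v(x)|}{K^2}+\frac C{\xi^3}\,\mathbb E|\hat x-x|^3+\frac C{\xi^2K}\,\mathbb E|\hat x-x|\le C(\xi K)^{-3/2}.$$
If $x>2\xi$, then $R_{K'}(x)=0$, and the fourth moment bound gives $\mathbb P(\hat x<\xi)\le C(\xi K)^{-2}$. This proves (14).

**2. The two models.** Put $K_0=\lceil1/\xi\rceil\le H$ and $K_i=\min(2K_{i-1},H)$, stopping when $H$ is reached. Let $h_0=R_{K_0}$. For $i\ge1$ and $x$ a multiple of $1/K_i$, let
$$h_i(x)=R_{K_i}(x)-\mathbb ER_{K_{i-1}}(\hat x),$$
where $\hat x$ comes from subsampling $K_{i-1}$ of the $K_i$ bits. By (14), $|h_i|\le w_i:=C(\xi K_i)^{-3/2}$. Summing geometric series gives $\sum w_i\le C_2$ and $\sum K_iw_i\le C_2/\xi$, for some $C_2\ge1$. Take $A=4C_2$.

With probability $3\varepsilon w_i$, give an individual a uniformly random set of $K_i$ opportunities, and a Bernoulli outcome with mean
$$\frac12\pm\frac{h_i\big(1-\sum_tT_t/K_i\big)}{2w_i}.$$
These probabilities sum to less than one. The remaining individuals have no opportunity and a fair coin as outcome. Covariates are constant. The mean number of opportunities is at most $3\varepsilon C_2/\xi<\lambda$.

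**3. Wrap up.** Let $x(P)$ be the fraction of rounds without prescription. A uniform subset of a uniform subset is uniform, so the contributions of the types telescope:
$$\mathbb E_\pm[Y\mid P]=\tfrac12\pm\tfrac32\varepsilon\,R_H(x(P)).$$
Hence $V(\mathbf 1)=\frac12\pm\frac32\varepsilon$, while the two laws of $(P,Y)$ coincide on the event $\{x(P)\ge\xi\}$.

By Chernoff's bound, the two $n$-sample laws are within total variation $n\exp(-H\,{\rm kl}(\xi\|q))$. A successful estimator requires this quantity to be at least $1/3$. ∎

### A.8 Remark 3

**Proof.** We use a random labelling argument in the manner of Robins and Ritov (1997). In each construction, call the type and the opportunity set of an individual their *profile*. Let $X_1$ be uniform on $\{1,\dots,Q\}$. Assign an independent profile to each value of $X_1$, once and for all. In each resulting model, the opportunities are determined by $X_1$, so intake is unconfounded given $X_1$.

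Fix $n$ and let $Q\to\infty$. The constructions satisfy (3) strictly, and their values lie strictly more than $\varepsilon$ from $\frac12$, on opposite sides. By the law of large numbers, the realized models keep these properties with probability tending to one.

The $n$ sampled labels are also distinct with probability tending to one. In that case, after averaging over the assignment, the data have their original law, together with independent labels.

An estimator that succeeds in all the unconfounded models would therefore distinguish the original two models with probability at least $2/3-o(1)$. Their total variation must again be at least $1/3$, and the same lower bounds follow. ∎
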